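# Lexicographic Lipschitz Bandits: A Short Proof by Pairwise Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits Lipschitz bandits with $m$ objectives ranked by priority. The main theorem of Xue et al. (2025) states that their algorithm ADLO has regret $\widetilde O(\Lambda^i T^{(d_z^i+1)/(d_z^i+2)})$ on the $i$-th objective. Here $\Lambda^i=1+\lambda+\cdots+\lambda^{i-1}$, the parameter $\lambda$ bounds the trade-off between objectives, $d_z^i$ is a zooming dimension, and $T$ is the horizon. We give a short, self-contained proof of the full non-asymptotic theorem, for the same algorithm and under the same assumptions, with a smaller constant. The original analysis uses an induction over objectives inside an induction over stages. We replace both by one fact about two arms: if arms are compared on the first objective where their empirical means clearly differ, then an arm covering the optimum never loses. This fact also shows that the stages and filters of ADLO can be removed without weakening the bound.

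**Keywords:** Lipschitz Bandits, Lexicographic Order, Semiorders, Regret Analysis

## 1 Introduction

In a bandit problem, a learner repeatedly chooses an arm and observes a noisy payoff for that arm alone. When the payoff has several components of unequal importance, it is natural to rank arms lexicographically: the first objective decides, the second breaks ties, and so on. Noise makes this order hard to learn, because samples cannot certify an exact tie.

Xue et al. (2025) overcame this difficulty on metric spaces by bounding how much an arm can gain on one objective per unit lost on more important ones. Their main result (Theorem 2 and Corollary 2 there) bounds the regret of their algorithm, Adaptive Discretization under Lexicographic Ordering (ADLO), on all objectives simultaneously.

Two features account for most of the length of that proof. **a)** It follows a doubly indexed family of candidate sets through two nested inductions, showing that each set contains a good arm and no bad arm. **b)** Both of its counting arguments, one for arms and one for plays, return to the stage at which an arm was last selected.

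Neither feature is needed. Our contributions are the following.

- We prove a comparison lemma about two arms (Lemma 2). Its proof takes a few lines and involves no candidate sets, stages or induction.
- We deduce the regret bound for the unmodified ADLO, with the constant $576$ in place of $1152$ (Theorem 1). No result from the bandit literature is assumed.
- We show that a single rule, "play the unbeaten arm of largest confidence radius", satisfies the same bound with the constant $144$ (Theorem 2).

The static warm-up algorithm, the lower bound and the parameter-free algorithm of Xue et al. (2025) are separate results, which we do not treat.

## 2 Preliminaries

This section recalls the model and the complexity measure of Xue et al. (2025). We write $[n]=\{1,\ldots,n\}$.

### 2.1 Learning Setting

The arms form a metric space $(\mathcal X,\mathcal D)$ of diameter at most $1$, with closed balls $B(x,r)$. The expected payoffs satisfy

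$$|\mu^i(x)-\mu^i(x')|\le \mathcal D(x,x'),\qquad x,x'\in\mathcal X,\ i\in[m]. \tag{1}$$

In round $t\in[T]$, the learner plays $x_t$ and observes $y_t^1,\ldots,y_t^m$. Let $\mathcal F_{t-1}$ be generated by $x_1,\ldots,x_t$ and the payoffs before round $t$. The noise satisfies

$$\mathrm E\big[e^{a(y_t^i-\mu^i(x_t))}\mid\mathcal F_{t-1}\big]\le e^{a^2/2},\qquad a\in\mathbb R,\ i\in[m]. \tag{2}$$

Let $x_*$ be a lexicographically optimal arm. The **gap** and the **regret** on objective $i$ are

$$\Delta^i(x)=\mu^i(x_*)-\mu^i(x),\qquad R^i(T)=\sum_{t=1}^T\Delta^i(x_t).$$

By (1), every gap is at most $1$. The **local trade-off** $\lambda_*$ is the least $\lambda\ge0$ such that

$$\Delta^i(x)\ge-\lambda\max_{j<i}\Delta^j(x),\qquad x\in\mathcal X,\ i\in[m], \tag{3}$$

where an empty maximum is $0$. Since $\Delta^1\ge0$, condition (3) holds for every $\lambda\ge\lambda_*$. Fix such a $\lambda$, and put $\Lambda^0=0$ and

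$$\Lambda^i=1+\lambda+\cdots+\lambda^{i-1},\qquad \tau^i=6\Lambda^i-3=6\lambda\Lambda^{i-1}+3,\qquad i\in[m]. \tag{4}$$

The superscripts on $\Lambda$ and $\tau$ are indices. Note that $1=\Lambda^1\le\cdots\le\Lambda^m$.

### 2.2 Zooming Dimension

The **zooming number** $N_z^i(\rho)$ is the least number of balls of radius $\rho/96$ that cover

$$\mathcal X^i(\rho)=\{x\in\mathcal X\mid \Lambda^i\rho/2<\Delta^i(x)\le\Lambda^i\rho\}.$$

The **zooming dimension** $d_z^i$ is the least $d\ge0$ for which some $Z_i>0$ satisfies $N_z^i(\rho)\le Z_i\rho^{-d}$ for all $\rho>0$.

## 3 Related Work

We review three lines of work and indicate what we take from each.

### 3.1 Lipschitz Bandits

Kleinberg et al. (2008) introduced the zooming algorithm, whose activation rule ADLO retains. Their analysis compares the played arm with an active arm covering the optimum, bounds each gap by a confidence radius, and counts arms at each dyadic scale. We follow this outline, and our final counting argument is theirs.

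### 3.2 Multiobjective Bandits

Turgay et al. (2018) adapted zooming to Pareto regret by selecting a ball with an undominated index. Hüyük and Tekin (2021) studied lexicographic bandits with finitely many arms.

The closest work is Xue et al. (2025), which extends Xue et al. (2024). ADLO, condition (3) and the tolerances $\tau^i$ are theirs, and the error estimates in our Lemma 2 also occur in their Appendix F. The stages of ADLO resemble those of Auer (2002). We know of no other proof of the ADLO bound. Later algorithms for finite arm sets (Xue et al., 2026a) and matrix bandits (Xue et al., 2026b) play the most uncertain candidate, as we do in Section 5.2, but keep the nested filters.

A short alternative is to run a scalar algorithm on a weighted sum of the objectives (Xue et al., 2025, Section 8.4.1; Xue et al., 2026b). This gives a weaker bound for a different algorithm. In the first reference, $\Lambda^i$ is replaced by $\sum_{j=1}^m(1+\lambda)^{i-j}$. At $\lambda=1$ this factor is at least $2^{i-1}$, whereas $\Lambda^i=i$.

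### 3.3 Lexicographic Semiorders

Comparing two alternatives on the first criterion where they differ by more than a threshold is the *lexicographic semiorder* of Tversky (1969). Manzini and Mariotti (2012) extended it to a model of choice from larger sets. We borrow the definition. The relation can have cycles, but we show that under (3) it leaves an arm covering the optimum unbeaten.

## 4 Parameter-dependent Regret Bound

We first describe ADLO and state its guarantee, and then give the proof.

### 4.1 Algorithm

ADLO maintains a finite set of **active** arms. Each has a play count $n(x)$, empirical means $\hat\mu^i(x)$, and a **radius** $r(x)=w_{n(x)}$, where

$$w_n=\sqrt{4\ln(4mTn/\delta)/n}.$$

With $\alpha_T=4\ln(4mT^2/\delta)$, this definition gives

$$w_1>1,\qquad w_n\le\sqrt2\,w_{n+1},\qquad nw_n^2\le\alpha_T\qquad(n\in[T]). \tag{5}$$

**Algorithm 1** ADLO (Xue et al., 2025, Algorithms 3 and 4)

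The input is $\delta\in(0,1)$, $\lambda\ge\lambda_*$ and $T$. Initially no arm is active. In each round:

1. **Activation.** If some arm lies outside all the balls $B(x,r(x))$ with $x$ active, choose such an arm as $x_t$ and activate it.
2. **Selection.** Otherwise, make every active arm a *candidate* and run stages $s=1,2,\ldots$ as follows.
   - If some candidate has radius greater than $2^{-s}$, choose it as $x_t$ and end the selection.
   - If not, apply filters $i=1,\ldots,m$ in order. Filter $i$ finds a *leader* $y$ maximizing $\hat\mu^i$ among the remaining candidates, and deletes every candidate $x$ with $\hat\mu^i(x)<\hat\mu^i(y)-\tau^i2^{-s}$.
3. **Update.** Play $x_t$ and update its count, means and radius.

The selection terminates because a filter keeps its leader and the finitely many radii are positive. Unspecified choices may be made by any rule, including at random.

**Theorem 1** *Assume (1) and (2), and run ADLO with $\lambda\ge\lambda_*$. With probability at least $1-\delta$, for all $i\in[m]$,*

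$$R^i(T)\le\Lambda^i\inf_{r_0\in(0,1)}\Bigg(r_0T+576\,\alpha_T\sum_{j\ge0:\ 2^{-j}\ge r_0}2^jN_z^i(2^{-j})\Bigg).$$

Choosing $r_0$ to balance the two terms (Appendix A) gives the following rate.

**Corollary 1** *On the same event, for all $i\in[m]$,*

$$R^i(T)\le2\Lambda^i\,(1152\,\alpha_TZ_i)^{\frac1{d_z^i+2}}\,T^{\frac{d_z^i+1}{d_z^i+2}}.$$

**Remark 1** Theorem 2 of Xue et al. (2025) is Theorem 1 with $1152$ in place of $576$. Their Corollary 2 is Corollary 1 with the larger factor $2304\,\alpha_T2^{d_z^i+2}$ in place of $2(1152\,\alpha_T)^{1/(d_z^i+2)}$.

### 4.2 Analysis

The proof uses three lemmas. The first is the standard Azuma–Hoeffding confidence bound, which we prove for completeness.

**Lemma 1** *With probability at least $1-\delta$, after every round, $|\hat\mu^i(x)-\mu^i(x)|\le r(x)$ for all active $x$ and all $i\in[m]$.*

**Proof.** Fix $i\in[m]$ and $k,n\in[T]$. Let $b_t$ indicate that round $t$ is one of the first $n$ plays of the $k$-th activated arm, and let $S=\sum_{t}b_t(y_t^i-\mu^i(x_t))$. Each $b_t$ is $\mathcal F_{t-1}$-measurable, so (2) and successive conditioning give $\mathrm E\exp(aS-\frac{a^2}2\sum_tb_t)\le1$. As $\sum_tb_t\le n$, we get $\mathrm Ee^{aS}\le e^{a^2n/2}$. Markov's inequality with $a=\pm w_n$ yields

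$$\Pr(|S|>nw_n)\le2e^{-nw_n^2/2}=2\Big(\frac{\delta}{4mTn}\Big)^2\le\frac\delta{mT^2}.$$

Whenever this arm has been played exactly $n$ times, its estimation error is $S/n$. A union bound over $(i,k,n)$ completes the proof. ■

From now on we work on this event, and the argument is deterministic.

**Definition 1** Fix a scale $\varepsilon>0$. Objective $i$ **separates** two active arms $x,y$ if $|\hat\mu^i(x)-\hat\mu^i(y)|>\tau^i\varepsilon$. If no objective separates them, they are **tied**. Otherwise, the arm with the larger empirical mean on the *first* separating objective **beats** the other.

The next lemma is the only place where the trade-off condition is used.

**Lemma 2** *Let $x,z$ be active arms with $x_*\in B(z,r(z))$, and let $\varepsilon\ge\max\{r(x),r(z)\}$. At scale $\varepsilon$, either $z$ beats $x$, or they are tied and $\Delta^i(x)\le6\Lambda^i\varepsilon$ for all $i\in[m]$.*

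**Proof.** Put $\hat\Delta^j=\hat\mu^j(z)-\hat\mu^j(x)$. By Lemma 1 and (1),

$$|\hat\Delta^j-\Delta^j(x)|\le r(x)+r(z)+\mathcal D(z,x_*)\le3\varepsilon.$$

So every non-separating objective $j$ has $\Delta^j(x)\le(\tau^j+3)\varepsilon=6\Lambda^j\varepsilon$. This settles the tied case. Otherwise, let $i$ be the first separating objective. The same bound holds for all $j<i$, so (3) and (4) give

$$\hat\Delta^i\ge\Delta^i(x)-3\varepsilon\ge-6\lambda\Lambda^{i-1}\varepsilon-3\varepsilon=-\tau^i\varepsilon.$$

Since $|\hat\Delta^i|>\tau^i\varepsilon$, it follows that $\hat\Delta^i>\tau^i\varepsilon$. Thus $z$ beats $x$. ■

To apply Lemma 2, we observe that a stage of ADLO deletes only beaten arms and leaves only tied ones.

**Lemma 3** *In every selection round, $\Delta^i(x_t)\le12\Lambda^ir(x_t)$ for all $i\in[m]$, where the radius is taken before the update.*

**Proof.** Consider a stage $s$ whose filters are applied. All its candidates have radius at most $2^{-s}$, and we compare them at this scale. Objective $j$ cannot separate two arms that pass filter $j$, because their values of $\hat\mu^j$ lie in one interval of length $\tau^j2^{-s}$. Hence an arm deleted by a filter is beaten by that filter's leader, and any two arms that pass all $m$ filters are tied.

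In a selection round, some active arm $z$ satisfies $x_*\in B(z,r(z))$. By Lemma 2 no fellow candidate beats $z$, so $z$ is never deleted.

If $x_t$ is chosen at stage $1$, then $r(x_t)>1/2$, and the claim follows from $\Delta^i(x_t)\le1$. If it is chosen at stage $s+1\ge2$, then it is tied with $z$ at scale $2^{-s}<2r(x_t)$, and Lemma 2 gives the claim. ■

It remains to count plays, as in the single-objective case.

**Proof of Theorem 1.** Fix $i$ and put $g=\Delta^i/\Lambda^i\le1$. After every round, each active arm satisfies

$$g(x)\le12\sqrt2\,r(x). \tag{6}$$

Indeed, $r(x)$ changes only when $x$ is played. After its first play, (6) holds because $w_1>1$. After any later play, it follows from Lemma 3 and $w_n\le\sqrt2\,w_{n+1}$.

Let $x$ be an active arm in $\mathcal X^i(\rho)$, so that $g(x)>\rho/2$. By (6), its radius always exceeds $\rho/48$. Every arm activated later is therefore at distance more than $\rho/48$ from $x$. So a ball of radius $\rho/96$ contains at most one active arm of $\mathcal X^i(\rho)$, and there are at most $N_z^i(\rho)$ such arms. By (6) and (5), each of them satisfies, after round $T$,

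$$n(x)g(x)\le\frac{288\,n(x)r(x)^2}{g(x)}\le\frac{576\,\alpha_T}{\rho}.$$

Now fix $r_0\in(0,1)$. Rounds with $g(x_t)\le r_0$ contribute at most $r_0T$ to $\sum_tg(x_t)$. In any other round, $x_t\in\mathcal X^i(2^{-j})$ for some integer $j\ge0$ with $2^{-j}\ge r_0$. Therefore

$$\frac{R^i(T)}{\Lambda^i}=\sum_{t=1}^Tg(x_t)\le r_0T+576\,\alpha_T\sum_{j\ge0:\ 2^{-j}\ge r_0}2^jN_z^i(2^{-j}).$$

The event of Lemma 1 depends on neither $i$ nor $r_0$, so the theorem follows. ■

## 5 Further Discussion

We explain where the simplification comes from, and then use it to simplify the algorithm as well. Theorem 1 does not depend on this section.

### 5.1 Why No Induction Is Needed

Xue et al. (2025, Lemmas 5 and 16) prove two statements together: the covering arm $z$ survives each filter, and all survivors have small gaps. The first statement at objective $i$ needs the second at earlier objectives, and the second needs the first. This mutual dependence leads to their induction over objectives, which is then repeated over stages.

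Definition 1 breaks the dependence. To apply (3) to an opponent of $z$, we need gap bounds only for that opponent, and only before the first separating objective. These bounds hold by the meaning of "first", whatever the algorithm has done to other arms. The identity (4) is then exactly what prevents the first separation from favoring the opponent.

The stage index now appears only inside the proof of Lemma 3. Their two counting lemmas (Lemmas 6 and 7 there) both become immediate consequences of (6).

### 5.2 Selection without Stages or Filters

Lemma 2 allows each pair of arms to be compared at its own scale. Call an active arm $x$ **unbeaten** if no active arm $y$ beats it at scale $\max\{r(x),r(y)\}$. Replace Step 2 of Algorithm 1 by the following rule.

> **Selection.** Otherwise, choose an unbeaten arm of largest radius, or any active arm if none is unbeaten.

**Theorem 2** *With this rule, Theorem 1 holds with $144$ in place of $576$.*

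**Proof.** Lemmas 1 and 2 do not depend on the selection rule. In a selection round, let $z$ be an active arm with $x_*\in B(z,r(z))$. By Lemma 2, $z$ is unbeaten. Hence $x_t$ is unbeaten too, and $r(z)\le r(x_t)$. In particular, $z$ does not beat $x_t$ at scale $r(x_t)$, so Lemma 2 gives $\Delta^i(x_t)\le6\Lambda^ir(x_t)$ for all $i$. This is Lemma 3 with $6$ in place of $12$. The proof of Theorem 1 now applies with $6\sqrt2$, $72$ and $144$ in place of $12\sqrt2$, $288$ and $576$. ■

## 6 Conclusion and Future Work

We proved the regret bound of ADLO from one pairwise fact: an arm covering the optimum is never beaten, and any arm tied with it has small gaps on all objectives. Once this is known, the usual single-objective counting argument finishes the proof, and the multi-stage selection becomes optional.

Our comparison still requires an upper bound on $\lambda_*$. Whether pairwise comparisons help with the parameter-free problems posed by Xue et al. (2025) is left for future work.

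## Appendix A. Proof of Corollary 1

Write $d=d_z^i$ and $r_0=(1152\,\alpha_TZ_i/T)^{1/(d+2)}$. The claim is $R^i(T)\le2\Lambda^ir_0T$. If $r_0\ge1$, it follows from $R^i(T)\le T$. Otherwise, since a finite geometric sum with ratio at least $2$ is at most twice its last term,

$$576\,\alpha_T\sum_{j\ge0:\ 2^{-j}\ge r_0}2^jN_z^i(2^{-j})\le576\,\alpha_TZ_i\sum_{j\ge0:\ 2^j\le1/r_0}2^{j(d+1)}\le1152\,\alpha_TZ_i\,r_0^{-(d+1)}=r_0T.$$

Theorem 1 now gives the claim. ■
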